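# The Price of Incentives for Finite-Length Forecasts

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent describing a probability distribution can send only finitely many bits. If the agent cooperates, the number needed for accuracy $\epsilon$ is the metric entropy $b$ of the class of possible beliefs. We determine how many are needed when the agent sends a single report that maximizes its expected score and the center accepts error $C\epsilon$. In the worst case over belief classes and integral probability metrics, the answer changes at every integer $C\ge2$. There is no finite bound for $C<2$, and the length is $2^{\Theta(b)}$ for $2\le C<3$. For each fixed integer $k\ge1$ it is $\Theta(b^{1+1/k})$ when $2k+1\le C<2k+2$, and $\Theta(b\,(b/\log b)^{1/k})$ when $2k+2\le C<2k+3$. Thus no constant loss of accuracy guarantees reports of linear length, although a loss of $O(\log b)$ does. The lower bounds hold for convex classes of densities on the unit interval under the uniform norm. The upper bounds control report length only, and do not control computation or the strength of the incentives.

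## Introduction

A proper scoring rule pays a forecaster so that stating its true belief maximizes its expected payment (Gneiting and Raftery 2007). This guarantee presumes that the belief can be stated. Over a continuous outcome space the agent must choose among finite descriptions, all of which may be wrong. It will choose the most profitable one, which need not be the most accurate.

Zawadzki and Lahaie (2015) identified a setting in which the two coincide. They let the agent report a finite sample and pay it with the kernel score of Eaton (1982). The most profitable report is then the one closest to the belief in maximum mean discrepancy (MMD), so a selfish agent uses the interface as well as a cooperative one would. Their argument depends on MMD being a Hilbert space distance. It does not apply to a center that cares about total variation, Wasserstein distance, the largest error in a density, or the payoffs of its own decisions.

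In this paper we ask what incentives cost for any such notion of accuracy. Suppose that $b$ bits from a cooperative agent let the center estimate every expectation in a given family to within $\epsilon$. We seek the shortest reports for which some scoring rule guarantees error $C\epsilon$ from a risk-neutral, selfish agent. Our main result gives the worst-case answer, over all belief classes and families of expectations, for every constant $C$. The first cases are as follows.

| Loss of accuracy | Worst-case report length |
|---|---|
| $1\le C<2$ | unbounded |
| $2\le C<3$ | $2^{\Theta(b)}$ |
| $3\le C<4$ | $\Theta(b^2)$ |
| $4\le C<5$ | $\Theta(b^2/\log b)$ |
| $5\le C<6$ | $\Theta(b^{3/2})$ |
| $6\le C<7$ | $\Theta(b^{3/2}/\sqrt{\log b})$ |

The upper bounds say that any finite interface, whether based on samples, histograms or parameters, can be replaced by one that withstands a selfish agent. It is enough to triple the worst-case error and square the length. Alternatively, the center can multiply the error by $O(\log b)$ and double the length. The lower bounds say that a polynomial overhead can be unavoidable at every constant $C$. This happens already when eliciting a density on $[0,1]$, from a known convex class, to uniform accuracy.

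The difficulty is geometric. A cooperative code *covers* the beliefs with small balls, while a scoring rule *partitions* them into convex cells, one for each report (Lambert and Shoham 2009). Our main technical result shows that a convex partition can learn almost nothing about a collection of spikes in Gaussian noise, not even their signs, unless it spends a constant fraction of the bits needed to name their locations. We stack spikes in layers so that a cooperative agent need name only a few in each layer, while a scoring rule must pay for a constant fraction of an entire layer.

Several lines of work are related. Elicitation complexity counts the real numbers needed to elicit a statistic exactly (Lambert, Pennock, and Shoham 2008; Frongillo and Kash 2021). The communication cost of selfishness (Fadel and Segal 2009) is the overhead of computing payments for a fixed social choice function, and it can be exponential with several agents (Rubinstein et al. 2021; Dobzinski and Ron 2021). Here there is one agent, and the center may use any sufficiently accurate encoding. The factors 3 and 2 also appear in density estimation from samples (Yatracos 1985; Bousquet, Kane, and Moran 2019). A direct adaptation of Yatracos's method, with one question for each pair of candidates, uses on the order of $4^b$ bits.

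Our upper bound adapts two known ideas: the growth argument in Indyk's (2001) nearest neighbor data structure, and the approximation of hierarchical partitions by maxima of affine functions (Akopyan and Karasev 2012). Andoni, Croitoru, and Pătraşcu (2008) showed that Indyk's tradeoff is optimal for nearest neighbor search by decision trees with limited queries. A scoring rule need not be a tree, and our lower bound handles arbitrary convex partitions. It uses an entropy version of the decomposition into fixed and spread coordinates of Göös et al. (2016), followed by an induction in the spirit of round elimination (Miltersen et al. 1998).

## Background

Let $\Omega$ be a measurable space and $\mathcal P$ a class of probability measures on it. The center cares about the expectations $Pf=\mathbb E_{\omega\sim P}f(\omega)$ of a family $\mathcal F$ of bounded measurable *tests*. An *estimate* is a function $t:\mathcal F\to\mathbb R$, and its error is

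$$d(P,t)=\sup_{f\in\mathcal F}|Pf-t(f)|.$$

When $t$ comes from a probability measure this is an integral probability metric (Müller 1997). Indicators give total variation, and the unit ball of a reproducing kernel Hilbert space gives MMD. On $[0,1]$, the normalized indicators $\mathbb I_E/|E|$ of sets of positive length give the *uniform norm* on densities. Logarithms are to base 2.

**Def. 1** (Description length). *$B(\epsilon)$ is the logarithm of the smallest number of estimates such that each $P\in\mathcal P$ is within $\epsilon$ of one of them.*

This is the metric entropy of $\mathcal P$ (Kolmogorov and Tikhomirov 1959). It measures what a cooperative agent must send.

A *finite scoring rule* has a finite set of reports. Each report $c$ carries an estimate $t_c$ and a real-valued payment $S(c,\cdot)$, integrable under every $P\in\mathcal P$. A report is *optimal* for $P$ if it maximizes $S(c,P)=\mathbb E_{\omega\sim P}S(c,\omega)$. Scoring each forecast through one of its optimal reports gives a proper scoring rule in the usual sense. The *length* of the rule is the logarithm of the number of reports.

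**Def. 2** (Elicitation length). *$L(\epsilon)$ is the least length of a finite scoring rule such that $d(P,t_c)\le\epsilon$ for every $P\in\mathcal P$ and every report $c$ optimal for $P$.*

All optimal reports must be accurate, since otherwise a constant payment would qualify. Estimates need not be distributions. They can be replaced by members of $\mathcal P$ at the cost of doubling the error.

Clearly $L(\epsilon)\ge B(\epsilon)$. For comparison, the expected kernel score of a forecast $Q$ under belief $P$ is a function of $P$ minus $\frac12\mathrm{MMD}^2(P,Q)$ (Zawadzki and Lahaie 2015, Lem. 1). Any cover by probability measures in MMD is therefore already a scoring rule with the same length and error. We study the worst case of this comparison.

**Def. 3** (Price of incentives). *For $C\ge1$, $\Phi_C(b)$ is the supremum of $L(C\epsilon)$ over all $\Omega,\mathcal F,\mathcal P$ and $\epsilon>0$ with $B(\epsilon)\le b$.*

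We use standard facts about Shannon entropy $H$ (Cover and Thomas 2006). These include Gibbs' inequality, that cross-entropy is at least entropy, and Pinsker's inequality, which implies $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. The binary entropy satisfies

$$h(q)\le q\log(e/q)\le2\sqrt q. \tag{1}$$

We write $\Delta(X;Y)$ for the total variation distance between the joint law of $(X,Y)$ and the product of its marginals. We also use the theorem of Prékopa (1973) that a convolution of log-concave functions is log-concave.

## Theory

This section proves the following result.

**Thm. 1.** *Fix $C\ge1$. As $b\to\infty$, with implied constants depending only on $C$,*

$$\Phi_C(b)=\begin{cases}\infty&1\le C<2,\\ 2^{\Theta(b)}&2\le C<3,\\ \Theta\big(b^{1+1/k}\big)&2k+1\le C<2k+2,\\ \Theta\big(b\,(b/\log b)^{1/k}\big)&2k+2\le C<2k+3,\end{cases}$$

*where $k$ ranges over the positive integers. The lower bounds hold for convex classes of densities on $[0,1]$ with values in $[\frac12,\frac32]$, under the uniform norm, with $\epsilon$ depending only on $C$.*

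We first construct the scoring rules. We then prove a limitation of convex partitions and use it to build hard classes of beliefs.

### From Descriptions to Scores

Rescale the tests so that $\epsilon=1$, and let $A$ be a nonempty finite set of estimates. In this subsection payments are bounded and each report $c$ has a nonempty *label* $A_c\subseteq A$. The rule *tracks* $A$ if, for every probability measure $P$ and every report $c$ optimal for $P$, the label $A_c$ contains all $t\in A$ with $d(P,t)\le1$.

A *split* of $A$ is a pair of nonempty sets

$$A_0=\{t\in A:t(f)<\beta\},\qquad A_1=\{t\in A:t(f)>\alpha\},$$

where $f\in\mathcal F$ and $\beta-\alpha>2$. The two sets may overlap. A bet on $f$ makes the agent choose a side that retains every estimate near its belief.

**Lem. 1.** *Given rules that track the two sides of a split of $A$, there is a rule that tracks $A$ whose labeled reports are the disjoint union of theirs.*

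*Proof.* Write $\beta-\alpha=2+4\gamma$ and $y=(\alpha+\beta)/2$. Apply a positive affine transformation to each rule so that its payments lie in $[0,\gamma]$. Then add $f(\omega)-y$ to all payments of the rule for $A_1$. Neither step changes the ranking of reports within a rule.

Let $c$ be optimal for $P$ in the combined rule, and let $t\in A$ satisfy $d(P,t)\le1$. If $c$ belongs to the rule for $A_1$, then $Pf\ge y-\gamma$, so $t(f)\ge\alpha+\gamma$ and $t\in A_1$. Otherwise $Pf\le y+\gamma$, so $t(f)\le\beta-\gamma$ and $t\in A_0$. In either case $c$ is optimal within its own rule, and hence $t\in A_c$. □

Estimates in the overlap are duplicated, so splits must be chosen with care. Define the *width* of $A$ as the supremum of $t(f)-t'(f)$ over $t,t'\in A$ and $f\in\mathcal F$. The next lemma is Indyk's growth argument, with the constants we need.

**Lem. 2.** *Let $b\ge1$, $|A|\le2^b$, and let $k\ge1$ be an integer. There is a split with $|A_0|^p+|A_1|^p\le|A|^p$ in each of the following cases:*

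*(a) the width exceeds $4k$ and $p=b^{1/k}$;*

*(b) the width exceeds $4k+2$, $p\ge2$, and $p^k\log p\ge b$.*

*Proof.* Choose $f$ whose range of values over $A$ exceeds the stated width. We may reverse the orientation of these values, since this only exchanges the sides of a split. We look for a point $y_0$ in the range, more than $2k$ below its top, such that the fraction $u_0$ of $A$ with $t(f)>y_0$ satisfies

$$u_0^{\,p^k}\le2^{-b}. \tag{2}$$

In case (a), take the midpoint of the range and orient the values so that $u_0\le\frac12$.

In case (b), divide the range into $2k+1$ equal intervals and let $[\alpha,\beta]$ be the middle one. If the sets $\{t(f)\le\alpha\}$ and $\{t(f)\ge\beta\}$ each contain at least a fraction $1/p$ of $A$, this interval gives the desired split, because $2(1-1/p)^p<1$. Otherwise orient the values so that the second fraction is below $1/p$, and take $y_0=\beta$.

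Now let $y_0<y_1<\dots<y_k$ be equally spaced, with $y_k$ the top of the range. The spacing exceeds 2. For $j<k$ let $u_j$ be the fraction with $t(f)>y_j$, and let $u_k\ge2^{-b}$ be the fraction with $t(f)=y_k$. By (2), some $j<k$ has $u_{j+1}\ge u_j^p$. Split at $\alpha=y_j$ and $\beta=y_{j+1}$. Both sides are nonempty, and

$$\frac{|A_0|^p+|A_1|^p}{|A|^p}\le(1-u_{j+1})^p+u_j^p\le1.\qquad\square$$

**Thm. 2.** *Suppose $B(\epsilon)\le b$ with $b\ge1$. For every integer $k\ge1$ and every $p\ge2$ with $p^k\log p\ge b$,*

$$L(2\epsilon)\le2^b,\qquad L\big((2k+1)\epsilon\big)\le b^{1+1/k},\qquad L\big((2k+2)\epsilon\big)\le pb.$$

*These bounds are attained with bounded payments.*

*Proof.* Take $\epsilon=1$, and let $C$ be $2k+1$ or $2k+2$, with $p$ as in the corresponding case of Lem. 2. We claim that every nonempty subset $A$ of a smallest cover is tracked by a rule with at most $|A|^p$ reports, all of whose labels have width at most $2(C-1)$.

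If $A$ itself has width at most $2(C-1)$, use one report. Otherwise apply Lem. 2. Both sides of the split are smaller than $A$, so the claim follows by induction and Lem. 1.

Apply the claim to the whole cover, and let $t_c(f)$ be the midpoint of the range of $t(f)$ over $t\in A_c$. If $c$ is optimal for $P\in\mathcal P$, then $A_c$ contains an estimate within 1 of $P$. Therefore $d(P,t_c)\le1+(C-1)=C$.

For $C=2$, split any set of width greater than 2 at the extreme values of a test that witnesses this. Each side loses an element, so the same induction gives at most $2^{|A|-1}$ reports. □

### The Limits of Convex Partitions

Expected scores are linear in the belief, so a scoring rule divides the beliefs into convex cells. Adding Gaussian noise lets us turn this convexity into an inequality between entropies.

**Lem. 3.** *Let $D$ be a convex Borel subset of a Euclidean space, with positive volume. Let $G$ have independent $N(0,\eta^2)$ coordinates, and put $\psi(v)=-\log\Pr[v+G\in D]$. Then $\psi$ is convex, and for all vectors $v,m$ and all $0<\lambda\le1$,*

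$$\psi(v)\le(1+\lambda)\,\psi(v+m)+\frac{2\|m\|_2^2}{\lambda\eta^2}.$$

*Proof.* Convexity follows from Prékopa's theorem. The density of the law of $v+m+G$ with respect to that of $v+G$ has $\mathcal L_q$ norm $\exp\big((q-1)\|m\|_2^2/(2\eta^2)\big)$. Hölder's inequality with $q=1+1/\lambda$ gives

$$\Pr[v+m+G\in D]\le\Pr[v+G\in D]^{1/(1+\lambda)}\exp\Big(\frac{\|m\|_2^2}{2\lambda\eta^2}\Big).$$

Take logarithms and rearrange. □

Let $\mathbf 1_u$ denote the unit vector in coordinate $u$. We call a nonzero multiple of it a *spike*. Consider $R$ independent spikes whose locations each take $s$ bits to name. When the noise is small, an unrestricted partition can record all their signs in $R$ bits. The next lemma shows that a convex partition needs on the order of $Rs$ bits to learn anything appreciable about a typical spike.

**Lem. 4.** *Let $U_1,\dots,U_R$ be disjoint sets of coordinates and let $0<a\le2$. Let $Z_1,\dots,Z_R$ be independent, with $Z_i$ uniform on a set $\mathcal Z_i\subseteq\{\pm a\mathbf 1_u:u\in U_i\}$ of size at least $2^s$. Let $G$ be independent noise as in Lem. 3, and fix a vector $x_0$. Partition the space into $M$ convex Borel cells, and let $c$ be the cell containing $x_0+\sum_iZ_i+G$. If $0<\theta,\eta\le1$ and*

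$$\log M\le\theta Rs,\qquad s\ge4\log\frac{22}{\theta\eta^2}, \tag{3}$$

*then*

$$\frac1R\sum_{i=1}^R\Delta(c;Z_i)\le4\theta^{1/4}.$$

*Proof.* Write $Z=(Z_1,\dots,Z_R)$. We set aside the spikes that the cell names, erase the others, and show that the erasure loses little information about the cell.

*The named spikes.* For a set $I\subseteq\{1,\dots,R\}$ given as a function of $(c,Z)$, put $W=\sum_{i\in I}Z_i$. This vector determines $I$ and $(Z_i)_{i\in I}$. Among the finitely many such functions, choose one that minimizes

$$H(W\mid c)-\tfrac s2\,\mathbb E|I|.$$

The empty set gives zero, so $H(W\mid c)\le\frac s2\mathbb E|I|$.

Let $J=\sum_{i\in I}\log|\mathcal Z_i|$. Each value of $W$ has probability at most the corresponding $2^{-J}$, and given $I$ there are at most $2^J$ values. Hence

$$s\,\mathbb E|I|\le\mathbb EJ\le H(W)\le H(I)+\mathbb EJ. \tag{4}$$

Since also $H(W)\le\log M+H(W\mid c)$, we obtain the first inequality below. The second follows from it by (1) and concavity.

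$$\mathbb E|I|\le2\theta R,\qquad H(I)\le\sum_ih(\Pr[i\in I])\le3R\sqrt\theta. \tag{5}$$

*The remaining spikes are spread out.* Fix a value of $(c,W)$ that has probability $\rho>0$, an index $i\notin I$, and a value $z$ of $Z_i$ with conditional probability $q>0$. Modify $I$ by adding $i$ on the event that $(c,W)$ takes this value and $Z_i=z$.

The new $W$ is a function of the old $W$ and the indicator of this event. So $H(W\mid c)$ grows by at most $\rho h(q)$, while $\mathbb E|I|$ grows by $\rho q$. Minimality gives $h(q)\ge sq/2$, and (1) then gives $q\le e2^{-s/2}$.

The sets $U_i$ are disjoint, and the squares of a probability vector sum to at most its largest entry. The conditional mean $m=\mathbb E\big[\sum_{i\notin I}Z_i\mid c,W\big]$ therefore satisfies

$$\|m\|_2^2\le a^2Re2^{-s/2}\le11R\,2^{-s/2}. \tag{6}$$

*Erasing them.* Discard cells of zero volume, and let $\psi_c$ be the function of Lem. 3 for cell $c$. Jensen's inequality, conditionally on $(c,W)$, gives

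$$H(c\mid Z)=\mathbb E\,\psi_c\Big(x_0+\sum_iZ_i\Big)\ge\mathbb E\,\psi_c(x_0+W+m).$$

Because the cells form a partition, the numbers $2^{-\psi_c(v)}$ sum to one for every $v$. Gibbs' inequality thus gives $H(c\mid W)\le\mathbb E\,\psi_c(x_0+W)$. Apply Lem. 3 with $\lambda=1/s$, together with (6):

$$H(c\mid W)-H(c\mid Z)\le\frac{\log M}{s}+\frac{22Rs\,2^{-s/2}}{\eta^2}\le2\theta R. \tag{7}$$

For the last step, (3) implies $s\ge16$, so $s2^{-s/2}\le2^{-s/4}\le\theta\eta^2/22$.

*Near independence.* Form $Z'$ from $Z$ by replacing each $Z_i$, $i\in I$, with a fresh uniform draw. Since $W$ is a function of $(c,Z)$,

$$\begin{aligned}H(Z'\mid c)&\ge H(Z'\mid c,W)=H(Z\mid c,W)+\mathbb EJ\\&=H(Z)+H(c\mid Z)-H(c\mid W)-H(W)+\mathbb EJ\\&\ge H(Z)-5R\sqrt\theta,\end{aligned}$$

where the last line uses (4), (5) and (7). By subadditivity,

$$\sum_i\big(\log|\mathcal Z_i|-H(Z_i'\mid c)\big)\le5R\sqrt\theta.$$

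The $i$th term is the Kullback-Leibler divergence of the law of $(c,Z_i')$ from the product of the laws of $c$ and $Z_i$. By Pinsker's inequality and concavity, the corresponding total variation distances average at most $2\theta^{1/4}$. Changing $Z_i'$ back to $Z_i$ adds at most $\Pr[i\in I]$, whose average is at most $2\theta$. □

### Hard Beliefs

We now stack spikes in layers, with fewer spikes and longer names in each successive layer. Large errors arise only where several spikes rest on one another. A cooperative agent can therefore skip every spike that has nothing resting on it. A scoring rule cannot tell which spikes those are without reading the next layer.

**Thm. 3.** *Let $n\ge2$, $1/\delta$, $r$ and $s$ be positive integers, and put $\ell=\lceil n/2\rceil$. Suppose that*

$$r\ge128\ell/\delta,\qquad32\ell\log r\le s\le r^2.$$

*Let $\Lambda=sr^{\ell-1}$ and $\epsilon_0=1/(2n+2)$. There is a convex class $\mathcal P$ of step densities on $[0,1]$, with values in $[\frac12,\frac32]$, for which the following hold under the uniform norm.*

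*(i) The description length satisfies*

$$B\big((1+5\delta)\epsilon_0\big)\le\frac{6\ell(\ell-1)}{\delta}\cdot\frac\Lambda r+\mathbb I[n\text{ even}]\;r^{\ell-1}\log(1+\ell/\delta).$$

*(ii) There is a prior on $\mathcal P$ such that, for every scoring rule of length at most $\frac12(128\ell)^{-4}\Lambda$, with probability at least $3/8$ some optimal report has error at least $(n-\delta)\epsilon_0$.*

*Proof.* For $j=1,\dots,\ell$ set

$$R_j=r^{\ell-j},\qquad s_j=sr^{j-1},$$

so that $R_js_j=\Lambda$. Set $a_1=n-2(\ell-1)\in\{1,2\}$ and $a_j=2$ for $j\ge2$. These heights sum to $n$.

Consider a tree with levels $0,\dots,\ell$. Each node at level $j-1$ has one child for every pair consisting of a *slot* in $\{1,\dots,R_j\}$ and a *tag* of $s_j$ bits. Let $U$ be the set of non-root nodes. Since every $R_j\le2^s$, level $j$ has at most $2^{2(s_1+\dots+s_j)}\le2^{4s_j}$ nodes.

A random *configuration* marks one node for each slot at each level, using independent uniform draws.

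- At level 1, slot $i$ draws a tag and a sign. It marks the child of the root with that slot and tag.
- At level $j\ge2$, slot $i$ draws a tag and a *pointer* to a slot at level $j-1$. It takes the node marked by that slot and marks its child with slot $i$ and the drawn tag. The child inherits the parent's sign.

If slot $i$ at level $j$ marks $u$ with sign $\sigma$, put $Z_{j,i}=\sigma a_j\mathbf 1_u\in\mathbb R^U$. Let $V=\sum_{j,i}Z_{j,i}$, let $\mathcal V$ be the set of its possible values, and define

$$\mathcal K=\operatorname{conv}(\mathcal V)+[-\delta/\ell,\delta/\ell]^U.$$

For a leaf $w$, let $y_w(x)$ be the sum of the coordinates of $x$ along the path to $w$. On $\mathcal K$ we have $|y_w|\le n+1$. Divide $[0,1]$ into equal bins, two for each leaf, and let $P_x$ have density $1+\epsilon_0y_w(x)$ and $1-\epsilon_0y_w(x)$ on the two bins of $w$. The class $\mathcal P=\{P_x:x\in\mathcal K\}$ is convex, and its densities lie in $[\frac12,\frac32]$.

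*Part (i).* Put $g=\ell/\delta$. Write $x\in\mathcal K$ as the mean of some distribution on configurations, plus a vector with entries at most $1/g$ in absolute value. Let $p_u^\pm$ be the probability under that distribution that $u$ is marked with sign $\pm$. These probabilities cannot increase from a node to its child. Node $u$ at level $j$ contributes $a_j(p_u^+-p_u^-)$ to the mean.

Call $u\in U$ *heavy* if $p_u^++p_u^->1/g$, and *listed* if it has a heavy child. Every configuration marks exactly $R_{j+1}$ nodes at level $j+1$. Hence at most $gR_{j+1}$ nodes at level $j<\ell$ are listed.

The description names each listed node and gives its two probabilities, rounded to multiples of $1/g$. Allowing for blank entries, $6s_j$ bits per entry suffice at level $j$. Each of the first $\ell-1$ levels thus costs at most $6gR_{j+1}s_j=6g\Lambda/r$ bits. When $n$ is even, the description also gives the rounded probability of a positive sign for each of the $R_1$ slots at level 1. The total is as claimed.

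To estimate $y_w(x)$, let $u_1,\dots,u_\ell$ be the path to $w$ and let $u_j$ be its first unlisted node. Such a node exists because leaves are unlisted. The contribution of each earlier node is known to within $4/g$. No later node is heavy, so each contributes at most $2/g$ in absolute value.

It remains to estimate the contribution of $u_j$. If $j=1$ and $n$ is odd, it lies in $[-1,1]$ and we estimate it by zero. Otherwise it lies in $[-2\rho^-,2\rho^+]$, where $\rho^\pm=p^\pm_{u_{j-1}}$ if $j\ge2$, and $\rho^\pm$ are the sign probabilities of the slot of $u_1$ if $j=1$. This interval has length at most 2, and its midpoint is known to within $2/g$.

Including the added vector, the error in $y_w(x)$ is at most $1+5\ell/g=1+5\delta$. The resulting step function is uniformly within $(1+5\delta)\epsilon_0$ of the density of $P_x$.

*Part (ii).* Fix a rule with $M$ reports and the stated length. Each $S(c,P_x)$ is affine in $x$ and extends to $\mathbb R^U$. Assigning every $x$ to its lowest-numbered maximizer partitions $\mathbb R^U$ into at most $M$ convex Borel cells. Put

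$$\theta=(128\ell)^{-4},\qquad\eta^2=\frac{\delta^2}{20\ell^2\Lambda}.$$

Let $X=V+G$, with independent noise $G$ as in Lem. 3, and let $c$ be the cell of $X$. Our assumptions give

$$\frac{22}{\theta\eta^2}=440(\ell/\delta)^2(128\ell)^4\Lambda\le r^{\ell+7}\le r^{8\ell}.$$

The second condition in (3) therefore holds for every $s_j$. We claim that

$$\Delta_j:=\frac1{R_j}\sum_i\Delta(c;Z_{j,i})\le\Delta_{j-1}+\frac1{16\ell}, \tag{8}$$

where $\Delta_0=0$.

Let $Q$ be the set of level-$j$ slots that receive a pointer from level $j+1$, with $Q$ empty for $j=\ell$. Then $|Q|\le R_j/r$, and $Q$ is independent of the draws at level $j$. Condition on all draws at the other levels and on the draws of the slots in $Q$. This fixes every spike except the $Z_{j,i}$ with $i\notin Q$.

These remaining spikes are conditionally independent, occupy disjoint sets of coordinates, and are each uniform on at least $2^{s_j}$ values. There are at least $R_j/2$ of them, and $\log M\le\theta(R_j/2)s_j$. So Lem. 4 applies under the conditioning.

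Let $Z^*_{j,i}$ be the spike obtained from fresh draws for slot $i$, using the same lower levels. For $i\notin Q$ it is conditionally independent of $c$ and has the same conditional law as $Z_{j,i}$. Bound the distance for each $i\in Q$ by 1 and average over the conditioning. This gives

$$\frac1{R_j}\sum_i\mathrm{TV}\big((c,Z_{j,i}),(c,Z^*_{j,i})\big)\le\frac1r+4\theta^{1/4}\le\frac1{16\ell}.$$

Now drop the conditioning. For $j=1$, the spike $Z^*_{j,i}$ is independent of $c$. For $j\ge2$, once its fresh tag and pointer $\pi$ are given, it is a fixed function of $Z_{j-1,\pi}$. These fresh draws are independent of the configuration and of $c$, and $\pi$ is uniform. In both cases $\Delta(c;Z^*_{j,i})\le\Delta_{j-1}$. Since $Z^*_{j,i}$ and $Z_{j,i}$ have the same law, the triangle inequality proves (8).

The last level has a single spike, at a leaf $w$ with sign $\sigma$. By (8), $\Delta(c;(w,\sigma))\le1/16$. The sign is uniform and independent of $w$. Every node on the path to $w$ is marked with that sign, so $y_w(V)=\sigma n$.

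Let $f_w$ be the normalized indicator of the first bin of $w$. The center's estimate of $y_w$ is $\hat y=(t_c(f_w)-1)/\epsilon_0$, which depends only on $(c,w)$. Consequently

$$\Pr[\sigma\hat y\le0]\ge\tfrac12-\tfrac1{16}.$$

A Gaussian tail bound and a union bound give

$$\Pr\big[\|G\|_\infty>\delta/\ell\big]\le2\ell\,2^{4\Lambda}e^{-10\Lambda}\le\tfrac1{16}.$$

With probability at least $3/8$, then, both $\sigma\hat y\le0$ and $\|G\|_\infty\le\delta/\ell$. On this event $X\in\mathcal K$, the report $c$ is optimal for $P_X$, and $\sigma y_w(X)\ge n-\delta$. Its error is at least $(n-\delta)\epsilon_0$. Take as the prior the law of $P_X$ conditioned on $\|G\|_\infty\le\delta/\ell$, which does not depend on the rule. □

Because the prior is fixed, the lower bound also covers a center that draws and announces its rule at random and needs accuracy only with probability $2/3$ for each belief.

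### Matching the Bounds

*Proof of Thm. 1.* The upper bounds follow from Thm. 2. In the last case we may take $p=(2kb/\log b)^{1/k}$ for large $b$.

For the lower bounds let $n=\lfloor C\rfloor+1$, and fix $\delta$, the reciprocal of an integer, with $C(1+5\delta)<n-\delta$. Put $\epsilon=(1+5\delta)\epsilon_0$. Thm. 3 gives $L(C\epsilon)=\Omega(sr^{\ell-1})$. Choose $s=r$ when $n$ is even and $s=\lceil32\ell\log r\rceil$ when $n$ is odd. Both choices are admissible for large $r$, and they yield the following.

| $n$ | $\ell$ | $B(\epsilon)$ | $L(C\epsilon)$ |
|---|---|---|---|
| $2$ | $1$ | $O(1)$ | $\Omega(r)$ |
| $3$ | $2$ | $O(\log r)$ | $\Omega(r\log r)$ |
| $2k+2$ | $k+1$ | $O(r^k)$ | $\Omega(r^{k+1})$ |
| $2k+3$ | $k+2$ | $O(r^k\log r)$ | $\Omega(r^{k+1}\log r)$ |

In the first row let $r\to\infty$. In the others take the largest $r$ for which the bound on $B(\epsilon)$ is at most $b$. This $r$ is $2^{\Theta(b)}$, $\Theta(b^{1/k})$ and $\Theta((b/\log b)^{1/k})$, respectively. □

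The constants in Thms. 2 and 3 are explicit, so we can also let $C$ grow. This locates the loss of accuracy needed for linear length to within a factor $O(\log\log b)$.

**Cor. 1.** *For large $b$,*

$$\Phi_C(b)\le2b\quad\text{if }C\ge2\lceil\log b\rceil+1,\qquad\Phi_C(b)=\Omega(b\log b)\quad\text{if }C\le\frac{\log b}{40\log\log b}.$$

*Proof.* The first bound is Thm. 2 with $k=\lceil\log b\rceil$.

For the second, apply Thm. 3 with $\ell=\lfloor\log b/(8\log\log b)\rfloor$, $n=2\ell-1$, $\delta=1$ and $s=\lceil32\ell\log r\rceil$. Let $r$ be the largest integer with $6\ell^2sr^{\ell-2}\le b$. For large $b$ we have $r\ge\log^7b$, so the parameters are admissible and $B(6\epsilon_0)\le b$.

Increasing $r$ by one multiplies $sr^{\ell-2}$ by at most 4, so $\Lambda\ge br/(24\ell^2)$. Since $6C<n-1$, we conclude that $L(6C\epsilon_0)=\Omega(br/\ell^6)=\Omega(b\log b)$. □

## Discussion

The kernel score makes the most accurate finite description also the most profitable one. Our results determine how much of that guarantee survives, in the worst case, for general integral probability metrics. They leave several questions open.

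The first concerns the *strength* of the incentives. In Lem. 1 the stakes shrink at each level of the recursion, so an inaccurate report may lose very little. The construction also works with the entire cover, which has exponential size. Requiring substantial losses or efficient computation can only raise the price, and we do not know by how much.

The second concerns particular metrics and classes. The upper bounds apply to all of them, while the lower bounds use the uniform norm and a specially constructed convex class. The price may be smaller for total variation, for Wasserstein distance, or when $\mathcal P$ contains every probability measure.

The third concerns *dialogue*. A deterministic sequence of questions is a finite scoring rule whose reports are the transcripts, so it obeys our lower bounds. Random follow-up questions, drawn after the agent has committed to an answer, are outside the model. The beliefs that favor a given first answer then need not form a convex set, and Lem. 4 does not apply.
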